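# Exact Regret for Dynamic Pricing with a Fixed Hölder Demand Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamic pricing of $d$ products under an unknown $\beta$-Hölder demand function that stays fixed as the horizon $T$ grows. With $D=d/\beta$, the minimax regret exponent is $(D+1)/(D+2)$, and zooming algorithms achieve $(z+1)/(z+2)$ at zooming dimension $z$. We determine, up to a factor $T^{o(1)}$, the optimal regret in terms of the sizes of the near-optimal price sets, for every possible sequence of sizes. Against any anytime policy, the lower bound holds for a single self-similar demand function at all large horizons. When the zooming dimension exists as a limit, the optimal exponent is $\kappa/(1+\kappa)$ with
$$\kappa=\max\{1,(1+z)(1-z/D)\}.$$
This is strictly below the zooming exponent for every $z>0$. For $\beta\le d$, the largest exponent that a fixed demand function can enforce at all large horizons is $(d+\beta)^2/(d^2+6d\beta+\beta^2)$. We give policies that attain these exponents without knowing $\beta$ and without assuming self-similarity.

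## 1 INTRODUCTION

A seller posts a price in each of $T$ periods and observes a noisy demand whose mean is an unknown function of the price. Regret is the revenue lost relative to the best price. For one product and $\beta$-Hölder demand, the minimax regret is $\widetilde\Theta(T^{(\beta+1)/(2\beta+1)})$ (Wang et al., 2021; Ye and Jiang, 2024). For $d$ products the exponent is $(D+1)/(D+2)$, where $D=d/\beta$ (Liu et al., 2021).

Ye and Jiang (2024) ask whether this rate can be reached without knowing $\beta$. They show that it cannot be reached uniformly, and they introduce a self-similarity condition under which it can. They also show that self-similarity preserves the minimax lower bound, and conclude that it leaves the difficulty of the problem intact.

That lower bound uses a different demand function for each horizon. A seller, however, faces one demand function, and self-similarity describes how one function behaves across scales. One might expect a function that is equally rough at every scale to be minimax-hard at every horizon. This leads to the following question:

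*What regret can one demand function enforce at all large horizons, and can a policy match it without knowing the smoothness?*

The answer is neither the minimax rate nor its instance-dependent refinement, the zooming rate. Our contributions are as follows.

- **An Exact Regret Formula.** The *profile* of a demand function records the size of its near-optimal set at each accuracy. We define an explicit function $\Phi(T)$ of the profile and give a policy with regret $\widetilde O(\Phi(T))$. Conversely, for every profile and every policy, one self-similar function with an equivalent profile enforces regret $\Phi(T)T^{-o(1)}$ at almost all horizons (Theorems 1 and 3).

- **New Regret Exponents.** If the zooming dimension $z$ exists as a limit, the optimal exponent is
$$\theta(z)=\frac{\kappa(z)}{1+\kappa(z)},\qquad \kappa(z)=\max\Big\{1,(1+z)\Big(1-\frac zD\Big)\Big\}.\tag{1}$$
If the limit does not exist, $\theta(z)$ is still achievable at infinitely many horizons (Theorem 2). The maximum over $z$ is
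$$\theta_*=\frac{(d+\beta)^2}{d^2+6d\beta+\beta^2}\ \text{ if }\beta\le d,\qquad \theta_*=\frac12\ \text{ if }\beta\ge d.\tag{2}$$
For Lipschitz demand with $d=2,3,5$, this gives $9/17$, $4/7$ and $9/14$. The minimax exponents are $3/4$, $4/5$ and $6/7$.

- **Adaptivity without Self-Similarity.** One anytime policy with no tuning parameters attains $\theta_*$ infinitely often, for every $\beta$ and every demand function. No policy can guarantee less (Theorem 4). Given the Hölder radius and an upper bound on $\beta$, another policy attains $\theta(z)$ at all large horizons whenever $z$ exists as a limit (Theorem 5).

**Organization and Notation.** Section 2 reviews related work and Section 3 sets up the model. Section 4 gives the lower bound and computes the exponents. Section 5 presents the policies, and Section 6 concludes. Full proofs are in the appendices. Logarithms are in base 2, and $\widetilde O$ hides powers of $\log T$. An $o(1)$ term may depend on the demand function.

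## 2 RELATED LITERATURE

**Dynamic Pricing with Demand Learning.** Regret analysis of posted prices goes back to Kleinberg and Leighton (2003). Wang et al. (2021) treat smooth multimodal revenue with known smoothness. Ye and Jiang (2024) estimate the smoothness under self-similarity, an approach also used for bandits by Gur et al. (2022), Cai and Pu (2022) and Ma and Cai (2025). All of these works take the minimax rate as their target.

**Continuum-Armed Bandits.** The zooming bound $\widetilde O(T^{(z+1)/(z+2)})$ is due to Kleinberg et al. (2019) and Bubeck et al. (2011), following Auer et al. (2007). Kleinberg (2004) and Kleinberg et al. (2019) use nested needles to build fixed functions that are hard at infinitely many horizons. Our construction extends that idea.

The closest recent work is by Potfer and Perchet (2026). They improve the zooming bound for Lipschitz rewards when the set of maximizers has larger dimension than the surrounding level sets. They also prove instance-dependent lower bounds for policies that are worst-case optimal. Our improvement does not need multiple maximizers, and our lower bound applies to all policies.

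Locatelli and Carpentier (2018) and Hadiji (2019) quantify the worst-case cost of unknown smoothness. We borrow from Hadiji the use of a regret budget as the only tuning parameter.

**Bandits with Many Good Arms.** Random subsampling is standard when good arms are plentiful (Berry et al., 1997). If a random arm is $\varepsilon$-optimal with probability of order $\varepsilon^{a}$, it gives the exponent $\max\{1/2,a/(1+a)\}$ (Wang et al., 2008). Katz-Samuels and Jamieson (2020) stress that finding a good arm can be much cheaper than certifying one. For $0<z<D-1$, our exponent is smaller than both the zooming exponent and the subsampling exponent with $a=D-z$.

**Adaptivity in Statistics.** Rates for a fixed distribution are studied by Antos and Lugosi (1998) and Bousquet et al. (2021). For confidence bands, the roles of self-similarity, a known Hölder radius and pointwise guarantees are examined by Giné and Nickl (2010), Hoffmann and Nickl (2011) and Bull (2012). The smoothness estimate in Theorem 5 follows that line of thought.

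## 3 PRELIMINARIES

**Problem Description.** Prices lie in $\mathcal P=[p_{\min},1]^d$, where $0<p_{\min}<1$. In period $t$ the seller posts $p_t$ and observes a demand vector $y_t\in[0,1]^d$. Its conditional mean, given $p_t$ and the past, is $f(p_t)$. The normalized revenue and the gap are
$$r(p)=\langle p,f(p)\rangle/d,\qquad r^*=\sup r,\qquad \Delta=r^*-r.$$
When speaking of cubes and volumes, we identify $\mathcal P$ affinely with $[0,1]^d$. Let $\mathcal Q_k$ be its partition into dyadic cubes of side $2^{-k}$.

**Definition 1 (Smoothness).** Let $w$ be the largest integer strictly below $\beta$. We write $f\in\mathcal H(\beta,L)$ if the partial derivatives of each coordinate $f_m$ up to order $w$ are bounded by $L$, and those of order $w$ are $(\beta-w)$-Hölder with constant $L$ in the sup norm. For a degree $l$, put
$$e_k(f)=\max_{m\le d}\ \max_{Q\in\mathcal Q_k}\ \inf_{\deg P\le l}\ \sup_Q|f_m-P|.$$
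We call $f$ *$\beta$-approximable* if, for some $l$ and $L_0$, we have $e_k(f)\le L_02^{-k\beta}$ for all $k\ge1$. It is *self-similar* if also $e_k(f)\ge M2^{-k\beta}$ for some $M>0$ and all large $k$.

By Taylor's theorem, every $f\in\mathcal H(\beta,L)$ is $\beta$-approximable with any $l\ge w$ and $L_0=e^dL$.

**Policy and Regret.** A policy $\pi$ chooses each price from the past observations and its own randomness. It may depend on $T$, and it is *anytime* if it does not. We write
$$\mathrm{Reg}(T)=\sum_{t\le T}\Delta(p_t),\qquad R_f^\pi(T)=\mathbb E\,\mathrm{Reg}(T).$$

**Definition 2 (Profile).** Let $U_j$ be the union of the cubes of $\mathcal Q_{\lfloor j/\beta\rfloor}$ that meet $\{\Delta\le2^{-j}\}$, and let $N_j$ be their number. The *profile* of $f$ is the sequence $v_j=\mathrm{vol}(U_j)$. The *zooming dimension* is
$$z=\limsup_{j}\frac{\log N_j}{j}=D-\liminf_j\frac{\log(1/v_j)}{j}\in[0,D].$$
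It is *exact* if the limit exists.

This is the version of the dimension that counts the whole near-optimal set (Bubeck et al., 2011). The sets $U_j$ are nested, and
$$1=v_0\ge v_1\ge\cdots,\qquad v_j\ge2^{-Dj}.\tag{3}$$
We call any sequence satisfying (3) a profile.

**Example 1.** Let $\beta\le1$ and $f\in\mathcal H(\beta,L)$. The dimension is exact and equal to $z$ precisely when $\mathrm{vol}\{\Delta\le\varepsilon\}=\varepsilon^{D-z+o(1)}$. This covers finitely many power-law peaks and flat optimal regions. It also covers $\Delta=c\,\mathrm{dist}(\cdot,K)^\beta$ for any compact set $K$ with box dimension $s$, where $z=s/\beta$.

## 4 THE DIFFICULTY OF A FIXED DEMAND FUNCTION

### 4.1 The Cost of Search

Suppose the seller wants a price with gap $2^{-J}$. Examining one near-optimal cube to accuracy $2^{-j}$ costs regret about $2^j$. Zooming examines all of the roughly $v_j2^{Dj}$ such cubes.

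However, about $1/v_J$ random points suffice to hit $U_J$, and only about $v_j/v_J$ of them fall in $U_j$. It is enough to examine the cubes that contain these points. This suggests the following quantities.

**Definition 3 (Search Cost).** For a profile $v$ and integers $J\ge0$, let
$$\Psi_v(J)=\max_{0\le j\le J}2^jv_j\min\{2^{Dj},1/v_J\},\qquad \Phi_v(T)=\min_{J\ge0}\{\Psi_v(J)+T2^{-J}\}.$$

Deleting $1/v_J$ from the minimum gives the zooming bound. We drop the subscript $v$ when it is clear. The functions $\Psi$ and $\Phi$ are nondecreasing, $\Phi(T)/T$ is nonincreasing, and
$$2^J\le\Psi(J)\le2^{(D+1)J},\qquad 2\sqrt T\le\Phi(T)\le T+1.\tag{4}$$

A lower bound must range over some class of functions, since a known function can be priced without regret. We use the functions whose profiles agree up to lower-order terms.

**Definition 4 (Equivalence).** Profiles $v,v'$ are *equivalent* if, for every $\eta\in(0,1)$ and all large $j$,
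$$v'_j\le2^{\eta j}v_{\lfloor(1-\eta)j\rfloor}\quad\text{and}\quad v_j\le2^{\eta j}v'_{\lfloor(1-\eta)j\rfloor}.$$

**Lemma 1.** *Equivalent profiles satisfy $\Phi_{v'}(T)=\Phi_v(T)T^{o(1)}$. They have the same zooming dimension, which is exact for both or for neither.*

### 4.2 Lower Bound

**Theorem 1 (Lower Bound).** *Fix $d,\beta,L$, a profile $v$, and a policy $\pi$ that may depend on all of them. There is one self-similar $f\in\mathcal H(\beta,L)$, with Bernoulli demands and a profile equivalent to $v$, such that*
$$R_f^\pi(T)\ge\Phi_v(T)\,T^{-o(1)}$$
*as $T\to\infty$ outside a set of natural density zero. If $\pi$ is anytime, there is no exceptional set, and the bound also holds almost surely for $\mathrm{Reg}(T)$. If $\beta\ge1$, the demand for each product decreases in its own price.*

The construction has one plateau for each of a sequence of accuracy levels $J$. The plateau has volume about $v_J$ and gap about $2^{-J}$. It is hidden at a random place on an earlier plateau, namely the one whose level attains the maximum in $\Psi(J)$.

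The plateaus therefore form a tree. Nesting each plateau in its immediate predecessor would let the seller use the intermediate levels as clues. In the tree, intermediate levels lie on other branches and reveal nothing about the location. The proof is in Appendix A.

### 4.3 Regret Exponents

**Theorem 2.** *Let $v$ be a profile with zooming dimension $z$, and let $\theta(z)$ and $\theta_*$ be as in (1) and (2).*

*(a) If $z$ is exact, then $\Psi(J)=2^{\kappa(z)J+o(J)}$ and $\Phi(T)=T^{\theta(z)+o(1)}$.*

*(b) In every case, $\liminf_T\log\Phi(T)/\log T\le\theta(z)$.*

*(c) For each $\eta>0$ there is $A=A(\eta,D)$, independent of $v$, such that every interval $[T_0,T_0^A]$ with $T_0\ge2$ contains a horizon $T$ with $\Phi(T)\le3T^{\theta_*+\eta}$.*

Since $\kappa(z)<1+z$ for $z>0$, no profile of positive dimension sustains its zooming rate. The easier horizons are not isolated. A bound $\Phi(T)\le T^\theta$ gives $\Phi(T')\le (T')^{\theta+\eta}$ throughout $[T,T^{1+\eta}]$.

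The exponent is also not monotone in $z$. A small near-optimal set is cheap to search, and a large one is easy to hit. For $D>1$ the hardest dimension is $z=(D-1)/2$, where $\kappa(z)=(D+1)^2/(4D)$. The proof is in Appendix B.

## 5 ALGORITHM AND REGRET ANALYSIS

### 5.1 Algorithm Description

Beam-Search Pricing (BSP) takes a horizon $T$ and a regret budget $B\in[1,T]$. At accuracy $2^{-j}$ it keeps at most $B2^{-j}$ cubes per search. It runs one search, called a *beam*, for each guess $\gamma$ of $1/\beta$. Set
$$n=\lceil\log T\rceil,\qquad q=\binom{n+d}{d},\qquad\varepsilon_j=2^{-j}.$$
The algorithm has three ingredients.

*Ranks.* Draw independent uniform points $X_1,X_2,\ldots$ in $\mathcal P$. The rank of a cube is the first $i$ for which it contains $X_i$. As in min-wise hashing (Broder, 1997), this makes the random selection consistent across scales.

*Nodes.* Every nonempty set $S\subseteq\mathcal P$ contains at most $q$ nodes $x_i$, with weights $|\lambda_i(x)|\le2$, such that
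$$P(x)=\sum_i\lambda_i(x)P(x_i)\quad\text{for all }x\in S\text{ and all }P\text{ of degree at most }n.$$
To see this, take the monomial vectors of the points of $S$. Choose among them a basis of their span whose absolute determinant is at least half the supremum, and apply Cramer's rule. This is a barycentric spanner (Awerbuch and Kleinberg, 2008).

*Tests.* The beams share an incumbent price and a lower confidence bound on its revenue. Let $h_j$ denote this bound after stage $j$. A test of $x$ in stage $j$ posts $x$ for up to $2n4^j$ consecutive periods. It aborts as soon as the average revenue $\bar r_s$ of its first $s$ periods satisfies
$$\bar r_s+\sqrt{2n/s}<h_{j-1}-20q\varepsilon_j.$$
Otherwise it returns the final average $\hat y(x)$.

**Algorithm 1: Beam-Search Pricing, $\mathrm{BSP}(T,B)$.**

1. Set $h_0=0$ and choose any incumbent. For each $\gamma\in\{1/n,2/n,\ldots,n\}$, create a beam with its own set $S=\mathcal P$.
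2. For $j=1,\ldots,\lfloor\log B\rfloor$, carry out (a)–(c) for every beam, and then (d) and (e).
   - (a) Among the cubes of $\mathcal Q_{\lceil\gamma j\rceil+\lceil\log n\rceil}$ that meet $S$, keep the $\lfloor B\varepsilon_j\rfloor$ of smallest rank, or all if there are fewer. Remove the others from $S$.
   - (b) For each kept cube $Q$, test the nodes of $S\cap Q$. On $S\cap Q$, set $\hat r(x)=\sum_i\lambda_i(x)\hat y(x_i)$.
   - (c) Test a nominee $\hat x\in S$ with $\hat r(\hat x)\ge\sup_S\hat r-\varepsilon_j$.
   - (d) Let $h_j$ be the largest of $h_{j-1}$ and the values $\hat y(\hat x)-\varepsilon_j$. If $h_j>h_{j-1}$, the maximizing nominee becomes the incumbent.
   - (e) In every beam, replace $S$ by $\{x\in S:\hat r(x)\ge h_j-5q\varepsilon_j\}$.
3. Post the incumbent in all remaining periods.

A beam is dropped when one of its tests aborts or its set becomes empty. The algorithm stops after period $T$, wherever it is.

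### 5.2 Regret Analysis

**Theorem 3 (Upper Bound).** *Let $f$ be $\beta$-approximable with profile $v$. There are constants $C,T_0$, depending only on $d,\beta,l,L_0$, such that for $T\ge T_0$ and every $J$ with $\Psi_v(J)(\log T)^C\le B$,*
$$R_f^{\mathrm{BSP}}(T)\le(\log T)^C\,(B+T2^{-J}).$$
*In particular, the budget $B=\min\{T,\Phi_v(T)(\log T)^C\}$ gives regret $\widetilde O(\Phi_v(T))$.*

*Proof sketch.* Consider the beam with the right $\gamma$, and the first $X_i$ that lands in one of its near-optimal cubes at stage $J$. At stage $j$, only $\widetilde O(\varepsilon_j\Psi(J))$ surviving cubes can precede the cube containing $X_i$. That cube is therefore kept, which forces the incumbent to improve at the right speed. The stopping rule then limits the regret of every beam, including those with a wrong $\gamma$. Details are in Appendix C.1.

Combining the two bounds gives our main result.

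**Corollary 1 (Exact Regret).** *Fix a profile $v$, and consider the functions in $\mathcal H(\beta,L)$ whose profile is equivalent to $v$. Let $\eta>0$.*

*(a) One policy has regret at most $\Phi_v(T)T^{\eta}$ on each of these functions, for all large $T$.*

*(b) Every policy has regret at least $\Phi_v(T)T^{-\eta}$ on one of these functions, for all $T$ outside a set of density zero.*

*Proof.* For (a), take $B=\min\{T,\Phi_v(T)T^{\eta/2}\}$ and apply Lemma 1 and Theorem 3. The bound is trivial when $B=T$. Part (b) is Theorem 1. ∎

A small budget has a price on other functions. By (4), Theorem 3 gives the worst-case bound $\widetilde O(B+TB^{-1/(D+1)})$. For $d=1$, this is the trade-off found by Hadiji (2019).

### 5.3 Adaptivity to Unknown Smoothness

Only the budget in BSP depends on the demand function. Our first adaptive policy chooses both the budget and the horizon at random.

**Theorem 4.** *There is an anytime policy, depending only on $d$ and $\mathcal P$, such that for every $\beta>0$ and every $\beta$-approximable $f$,*
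$$\liminf_{T\to\infty}\frac{\log\mathrm{Reg}(T)}{\log T}\le\theta_*\quad\text{almost surely}.$$
*Conversely, for all $\beta,L$ and every anytime policy, there is a self-similar $f\in\mathcal H(\beta,L)$ for which this lower limit is almost surely at least $\theta_*$.*

For guarantees at all large horizons we estimate the budget. Like Ye and Jiang (2024), we take as inputs the radius $L$ and an upper bound $l+1$ on the smoothness. For $f\in\mathcal H(\beta_0,L)$ with unknown $\beta_0\le l+1$, define
$$\beta(f)=\min\Big\{l+1,\ \inf_{k\ge1}\frac1k\log\frac{e^dL}{e_k(f)}\Big\}.\tag{5}$$
Then $f$ is $\beta(f)$-approximable and $\beta(f)\ge\beta_0$. Equality holds if $f$ is self-similar with exponent $\beta_0$.

**Theorem 5.** *There are two anytime policies, with inputs $l$ and $L$, that satisfy the following for every such $f$. Here $D$ and $z$ are computed at $\beta=\beta(f)$.*

*(a) The first has regret at most $T^{(D+1)/(D+2)+o(1)}$.*

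*(b) If $z$ is exact, the second has regret at most $T^{\theta(z)+o(1)}$.*

Neither part assumes self-similarity. This is consistent with the impossibility theorem of Ye and Jiang (2024), because the $o(1)$ terms are not uniform in $f$. The exponent in (b) is optimal for every $z\in[0,D]$, even among self-similar functions and with $\beta$ known. This follows from Theorem 1 with $v_j=2^{-(D-z)j}$.

## 6 CONCLUSION

We determined the optimal regret for every profile of near-optimal prices, with a lower bound that one demand function enforces across horizons. The resulting exponents lie below the minimax and zooming exponents, and self-similarity is not needed to attain them.

Three questions remain. The upper and lower bounds differ by a subpolynomial factor, which might be reduced to a logarithmic one. The upper bound in Theorem 4 holds almost surely, and we do not know whether an anytime policy can match it in expectation. Finally, we have not addressed the computational cost of BSP.

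# Supplementary Materials

## A PROOF OF THE LOWER BOUND

In this appendix, constants may depend on $d,\beta,L$ and $p_{\min}$.

### A.1 Construction

**The tree.** For $i\ge0$ put
$$\delta_i=2^{-i^2},\qquad V_i=v_{i^2},\qquad\sigma_i=\tfrac12((i+1)!)^{-14},\qquad g_i=c\,\delta_i2^{-i^{3/2}},$$
where $c\in(0,1)$ is a small constant. For $i\ge1$ let
$$\Psi_i=\max_{0\le a<i}\frac{V_a}{\delta_a\max\{V_i,\delta_a^D\}}.$$
Let the *parent* $a(i)$ be a maximizer. This defines a tree rooted at $0$.

Every $j\le i^2$ satisfies $a^2\le j\le a^2+2i$ for some $a<i$. Comparing the corresponding terms gives
$$\Psi(i^2)\le2^{2(D+1)i}\Psi_i.\tag{A.1}$$
By (3), $V_a\ge\max\{V_i,\delta_a^D\}$ for $a<i$. Hence $\delta_{i-1}^{-1}\le\Psi_i\le\delta_{a(i)}^{-(D+1)}$, and so
$$i\le1+\sqrt{D+1}\;a(i).\tag{A.2}$$
In particular, for $b\ge1$ all elements of $\mathcal I_b=\{i:a(i)\le b<i\}$ are $O(b)$.

**The plateaus.** We define cubes $C_i$ of side $\sigma_iV_i^{1/d}$, starting from $C_0=[1/2,1]^d$. For $i\ge1$ write $a=a(i)$ and
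$$\rho_{i,b}=\sigma_i\max\{V_i,\delta_b^D\}^{1/d},\qquad a\le b<i.$$
Reserve for $i$ the subcube of $C_a$ that corresponds to $[\frac1{i+1},\frac1i]^d$ when $C_a$ is rescaled to $[0,1]^d$. Subcubes reserved for different children have disjoint interiors.

Pack this subcube with a grid of $M_i$ disjoint open cubes of side $2\rho_{i,a}$, called the *slots* of $i$. The ratio of the subcube's side to a slot's side is
$$\frac{\sigma_a}{2i(i+1)\sigma_i}(\delta_a\Psi_i)^{1/d}\ge2i^{10}(\delta_a\Psi_i)^{1/d}.$$
Therefore
$$M_i\ge i^{10}\delta_a\Psi_i,\qquad\delta_a\Psi_i\ge1.\tag{A.3}$$
Choose a slot index uniformly at random, independently for each $i$. Let $Z_i$ be the center of the chosen slot, and center $C_i$ at $Z_i$.

**The demand function.** Fix a smooth function $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1/2,1/2]^d$ and has compact support in $(-1,1)^d$. Let $u_k$ be the center of $[2^{-k},2^{1-k}]^d$. Define
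$$G(x)=g_0-\sum_{i\ge1}\sum_{b=a(i)}^{i-1}(g_b-g_{b+1})\,\varphi\Big(\frac{x-Z_i}{\rho_{i,b}}\Big),$$
$$W(x)=c\sum_{k\ge2}2^{-k\beta}\varphi\big(2^{k+1}(x-u_k)\big).$$
Choose $r_0\in(0,p_{\min}/2]$ so small that $(r_0/p_m)_{m\le d}\in\mathcal H(\beta,L/2)$. Set
$$f_m(p)=\frac{r_0-G(p)-W(p)}{p_m},$$
and let the demands be independent Bernoulli variables with these means. The revenue is $r=r_0-G-W$.

### A.2 Properties of the Construction

**Lemma 2.** *For every choice of slots, $0\le G\le g_0$ and $\Delta=G+W$. Moreover:*

*(i) $\Delta\le g_i$ on $C_i$, and $\Delta=g_{a(i)}$ on the unchosen slots of $i$.*

*(ii) If $\Delta(x)<g_b$, then $\|x-Z_i\|_\infty<\rho_{i,b}$ for some $i\in\mathcal I_b$. In particular, $x$ lies in the chosen slot of $i$.*

*Proof.* The terms of $G$ with index $i$ vanish outside the chosen slot of $i$, and they sum to $g_{a(i)}-g_i$ on $C_i$. That slot lies in $C_{a(i)}$, and slots of siblings are disjoint. So the indices whose chosen slots contain a given $x$ form a path from the root.

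Along such a path each value of $b$ occurs at most once. Telescoping gives $0\le G\le g_0$, together with the statements in (i) for $G$. Since $W=0$ on $C_0$ and $g_i\to0$, we have $r^*=r_0$. This proves $\Delta=G+W$ and (i).

For (ii), the terms with second index below $b$ sum to at most $g_0-g_b$. Hence some term $(i',b')$ with $b'\ge b$ is nonzero at $x$. Let $i$ be the first index exceeding $b$ on the path from the root to $i'$. Then $i\in\mathcal I_b$. If $i=i'$, use $\rho_{i,b'}\le\rho_{i,b}$. Otherwise $x\in C_i$, whose side is at most $\rho_{i,b}$. ∎

**Lemma 3.** *For small $c$ and every choice of slots, $f$ belongs to $\mathcal H(\beta,L)$, is self-similar, and has a profile equivalent to $v$. All demand means lie in $[r_0/2,1/2]$. If $\beta\ge1$, then $f_m$ decreases in $p_m$.*

*Proof.* The term $(i,b)$ of $G$ has Hölder norm
$$O(g_b\rho_{i,b}^{-\beta})=O\big(c\,2^{-b^{3/2}}\sigma_i^{-\beta}\big).$$
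By (A.2), each $b$ occurs for $O(b+1)$ indices $i$, and these satisfy $\sigma_i^{-\beta}=2^{O((b+1)\log(b+2))}$. So the norms sum to $O(c)$.

The terms of $W$ have disjoint supports and norms $O(c)$, and their derivatives up to order $w$ decay geometrically. So $W$ also has norm $O(c)$. For small $c$ this gives membership in $\mathcal H(\beta,L)$ and the bounds on the means. If $\beta\ge1$, then $G+W$ has Lipschitz constant $O(c)$, which gives monotonicity.

On $[2^{-k},2^{1-k}]^d$ with $k\ge2$, the revenue is a constant minus $c2^{-k\beta}$ times a rescaled copy of $\varphi$. Its distance from the polynomials of degree at most $l+1$ is therefore $c_l2^{-k\beta}$, with $c_l>0$ independent of $k$. This distance is at most $e_k(f)$, because $r=\langle p,f\rangle/d$. So $f$ is self-similar for every $l\ge w$.

Finally, let $v'$ be the profile of $f$. For large $j$ choose $b$ with $g_{b+1}\le2^{-j}<g_b$, so that $b^2=j+o(j)$. By Lemma 2, the set $\{\Delta\le2^{-j}\}$ contains $C_{b+1}$. It is also covered by $O(b)$ cubes of volume at most $2^dV_b$. Each cube of $\mathcal Q_{\lfloor j/\beta\rfloor}$ has volume at most $2^d\delta_b^D\le2^dV_b$. Thus
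$$\sigma_{b+1}^d\,v_{(b+1)^2}\le v'_j\le O(b)\,v_{b^2}.$$
Since $\sigma_{b+1}=2^{-o(j)}$, the profiles are equivalent. ∎

### A.3 Proof of Theorem 1

Fix a large $T$, and let $I$ be the largest integer with $\Psi(I^2)\le\Phi(T)/2$. The definition of $\Phi$ and (4) give
$$T\delta_I\ge\Phi(T)/2\ge\delta_I^{-1},\qquad 2^{(D+1)(I+1)^2}>\sqrt T.\tag{A.4}$$
Hence $I=\Theta(\sqrt{\log T})$. Put
$$\Gamma_T=\Phi(T)\,2^{-2I^{3/2}}=\Phi(T)\,T^{-o(1)}.$$
We will show that, under the joint law of the slots and the observations,
$$\mathbb P(\mathrm{Reg}(T)\le\Gamma_T)=O((\log T)^{-2}).\tag{A.5}$$

**Step 1: small regret requires finding a slot.** For $i\in\mathcal I_I$ let $\tau_i=\lceil\delta_{a(i)}^{-2}/I^2\rceil$. Suppose that, for every $i\in\mathcal I_I$, the chosen slot of $i$ is visited fewer than $\tau_i$ times. By (A.4), these slots receive $O(I)\,\delta_I^{-2}/I^2\le T/2$ visits in total. Lemma 2(ii) then gives
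$$\mathrm{Reg}(T)\ge Tg_I/2\ge\tfrac c4\Phi(T)2^{-I^{3/2}}>\Gamma_T.$$
So on the event in (A.5), the chosen slot of some $i\in\mathcal I_I$ is visited at least $\tau_i$ times.

**Step 2: few slots can be examined.** Fix $i\in\mathcal I_I$ and write $a=a(i)$. For a slot $s$ of $i$, let $E_s$ be the event that $s$ receives its $\tau_i$-th visit by period $T$, and within the first $\tau_i+\Gamma_T/g_a$ visits to slots of $i$.

Each visit to an unchosen slot costs $g_a$. So if $s$ is chosen, is visited $\tau_i$ times, and $\mathrm{Reg}(T)\le\Gamma_T$, then $E_s$ occurs.

On every trajectory,
$$\sum_s\mathbf 1_{E_s}\le1+\frac{\Gamma_T}{g_a\tau_i}\le1+c^{-1}I^2\,2^{-I^{3/2}}\delta_a\Phi(T).$$
Since $I<i=O(I)$, (A.1) gives $\Phi(T)<2\Psi(i^2)\le2^{O(I)}\Psi_i$. For large $T$, (A.3) therefore yields
$$\sum_s\mathbf 1_{E_s}\le2\delta_a\Psi_i\le2M_iI^{-10}.\tag{A.6}$$

**Step 3: change of measure.** Condition on the slot indices of all nodes other than $i$. Let $\mathbb P_s$ be the law of the trajectory when slot $s$ is chosen. Let $\mathbb P_0$ be its law when the terms of $i$ and its descendants are deleted from $G$. The latter does not depend on $s$. The two revenue functions differ only on $s$, and by at most $g_a$.

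We truncate the alternative, in the spirit of Simchowitz et al. (2017). Let $\mathbb P'_s$ use the demands of $\mathbb P_s$ for the first $\tau_i-1$ visits to $s$, and those of $\mathbb P_0$ otherwise. The event $E_s$ is decided before the demand of the $\tau_i$-th visit is observed. Hence $\mathbb P'_s(E_s)=\mathbb P_s(E_s)$.

All means lie in $[r_0/2,1/2]$. So each of these visits multiplies the conditional second moment of the likelihood ratio by at most $1+Cg_a^2$, and other periods leave the ratio unchanged. It follows that
$$\mathbb E_0\big[(d\mathbb P'_s/d\mathbb P_0)^2\big]\le(1+Cg_a^2)^{\tau_i-1}\le e^C.$$
By the Cauchy–Schwarz inequality, Jensen's inequality and (A.6),
$$\frac1{M_i}\sum_s\mathbb P_s(E_s)\le e^{C/2}\Big(\frac1{M_i}\sum_s\mathbb P_0(E_s)\Big)^{1/2}=O(I^{-5}).$$
Summing over the $O(I)$ indices in $\mathcal I_I$ proves (A.5).

**Step 4: one function for all horizons.** Call $T$ exceptional for $f$ if $\mathbb P_f(\mathrm{Reg}(T)\le\Gamma_T)>1/2$. By (A.5) and Markov's inequality, the expected fraction of exceptional horizons in $[2^k,2^{k+1})$ is $O(k^{-2})$. These fractions are therefore summable for almost every $f$, so the exceptional set has density zero. At all other horizons, $R_f^\pi(T)\ge\Gamma_T/2$.

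If $\pi$ is anytime, apply the Borel–Cantelli lemma to (A.5) along $T=2^k$. By Fubini's theorem, almost every $f$ satisfies $\mathrm{Reg}(2^k)>\Gamma_{2^k}$ for all large $k$, almost surely. For such $f$ the probability of this inequality tends to one, which gives the bound in expectation too. Both bounds extend to all $T$, since $\mathrm{Reg}$ is nondecreasing and $\Phi(2T)\le2\Phi(T)$. ∎

## B PROOFS ON THE SEARCH COST

### B.1 Proof of Lemma 1

Fix $\eta\in(0,1)$ and write $j^-=\lfloor(1-\eta)j\rfloor$. With an extra constant factor, the inequalities of Definition 4 hold for all $j$. Let $J$ attain $\Phi_v(T)$, so that $2^J\le T+1$. For $j\le J^-$,
$$2^jv'_j\min\{2^{Dj},1/v'_{J^-}\}\le K\,2^{(D+3)\eta J}\;2^{j^-}v_{j^-}\min\{2^{Dj^-},1/v_J\},$$
where $K$ does not depend on $j$ or $J$. Also $T2^{-J^-}\le2^{\eta J+1}T2^{-J}$. Thus $\Phi_{v'}(T)=O(T^{(D+3)\eta})\Phi_v(T)$. Symmetry and $\eta\to0$ give the first claim.

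Taking logarithms in Definition 4 and letting $\eta\to0$ shows that $\log(1/v_j)/j$ and $\log(1/v'_j)/j$ have the same lower and upper limits. This gives the second claim. ∎

### B.2 A Descent Lemma

Write $\alpha_j=\log(1/v_j)/j\in[0,D]$ for $j\ge1$, and let $\kappa_*=\max_z\kappa(z)$. Then $\theta_*=\kappa_*/(1+\kappa_*)$. From (1),
$$\kappa(D-\alpha)=\begin{cases}1,&\alpha\le1,\\ \alpha(D+1-\alpha)/D,&\alpha\ge1.\end{cases}$$
For $\kappa>1$, define on $[0,D]$
$$F_\kappa(\alpha)=\begin{cases}\alpha+\kappa-1,&\alpha\le1,\\ \kappa D/(D+1-\alpha),&\alpha\ge1.\end{cases}$$
This function is continuous and increasing. Moreover, $F_\kappa(\alpha)>\alpha$ whenever $\kappa>\kappa(D-\alpha)$.

**Lemma 4.** *Let $\kappa>1$.*

*(i) If $J\ge1$ and $\Psi(J)>2^{\kappa J}$, then $\alpha_J>F_\kappa(\alpha_j)$ for some $j\in(J/(D+1),J]$.*

*(ii) If $\kappa>\kappa_*$, there is $A=A(\kappa,D)$ such that for every integer $S\ge1$, some $J\in[S,AS]$ satisfies $\Psi(J)\le2^{\kappa J}$.*

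*Proof.* (i) Let $j$ attain $\Psi(J)$. The term with $j=0$ equals $1$, so $j\ge1$. Put $x=j/J$. The two entries of the minimum in Definition 3 give
$$(D+1-\alpha_j)x>\kappa,\qquad\alpha_J>\kappa+(\alpha_j-1)x.$$
The first inequality implies $x>1/(D+1)$. If $\alpha_j\le1$, use $x\le1$ in the second. If $\alpha_j\ge1$, use $x>\kappa/(D+1-\alpha_j)$. In both cases $\alpha_J>F_\kappa(\alpha_j)$.

(ii) By compactness, $F_\kappa(\alpha)\ge\alpha+\zeta$ on $[0,D]$ for some $\zeta>0$. Let $m=\lceil D/\zeta\rceil+1$ and $A=\lceil D+1\rceil^m$. If the claim failed, we could apply (i) $m$ times, starting from $J=AS$. The value of $\alpha$ would then fall by more than $D$, which is impossible. ∎

### B.3 Proof of Theorem 2

Let $\alpha=D-z=\liminf_j\alpha_j$.

(a) If $\alpha_j\to\alpha$, then
$$\frac{\log\Psi(J)}J\to\max_{0\le x\le1}\big\{(1-\alpha)x+\min(Dx,\alpha)\big\}.$$
The expression in braces increases up to $x=\alpha/D$ and has slope $1-\alpha$ afterwards. Its maximum is at $x=1$ if $\alpha\le1$, and at $x=\alpha/D$ otherwise. In both cases the maximum equals $\kappa(z)$. Balancing $2^{\kappa(z)J}$ against $T2^{-J}$ gives the claim for $\Phi$.

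(b) Let $\kappa>\kappa(z)$. If $\Psi(J)>2^{\kappa J}$ for all large $J$, then taking lower limits in Lemma 4(i) gives $\alpha\ge F_\kappa(\alpha)>\alpha$. So $\Psi(J)\le2^{\kappa J}$ for infinitely many $J$. For each such $J$,
$$\Phi(T)\le3T^{\kappa/(1+\kappa)}\quad\text{at }T=\lceil2^{(1+\kappa)J}\rceil.\tag{B.1}$$
Now let $\kappa\downarrow\kappa(z)$.

(c) Choose $\kappa>\kappa_*$ with $\kappa/(1+\kappa)\le\theta_*+\eta$. Apply Lemma 4(ii) with $S=\lceil\log T_0\rceil$, use (B.1), and enlarge $A$. ∎

## C PROOFS OF THE REGRET UPPER BOUNDS

### C.1 Proof of Theorem 3

Put $\omega=(16n)^d$ and $j_0=\lceil\log(48q)\rceil$. We prove, for large $T$, that
$$3n\omega\,2^{(D+1)j_0}\Psi(J)\le B\tag{C.1}$$
implies
$$R_f^{\mathrm{BSP}}(T)\le202\,n^4q^2B+14qT\varepsilon_J+1.\tag{C.2}$$
This suffices, because $q\le(n+1)^d$. By (4), (C.1) implies $J\le\log B\le n$.

**The good beam.** Take $T$ so large that $n\ge\max\{l+1,1/\beta\}$ and $L_0n^{-\beta}\le1$. Call the beam with $\gamma=\lceil n/\beta\rceil/n$ *good*. For $j\le n$, its stage-$j$ partition has two properties:

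- On each cube, $r$ is within $\varepsilon_j$ of a polynomial of degree at most $n$.
- It divides each cube of $\mathcal Q_{\lfloor j/\beta\rfloor}$ into at most $\omega$ equal cubes.

Let $U^\circ$ be the union of its stage-$J$ cubes that meet $\{\Delta\le\varepsilon_J\}$. Then $U^\circ\subseteq U_J$ and $\mathrm{vol}(U^\circ)\ge v_J/\omega$.

Let $i^\circ$ be the first index with $X_{i^\circ}\in U^\circ$. Choose $x^\circ$ in the same stage-$J$ cube with $\Delta(x^\circ)\le\varepsilon_J$. The partitions are nested, so the cube containing $x^\circ$ has rank at most $i^\circ$ at every stage $j\le J$.

**Two events.** The number of $i\le i^\circ$ with $X_i\in U_j$ is geometric, with success probability at least $v_J/(\omega v_j)$. So with probability at least $1-(n+1)e^{-2n}$,
$$\#\{i\le i^\circ:X_i\in U_j\}\le3n\omega\,v_j/v_J\quad\text{for all }j\le J.\tag{C.3}$$

By the Azuma–Hoeffding inequality, with probability at least $1-2T^2e^{-4n}$, the average revenue noise over every block of $s$ consecutive periods is at most $\sqrt{2n/s}$ in absolute value, for all $s$.

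For large $T$, the failure of these events adds at most $1$ to the regret. Assume from now on that both hold. Every completed stage-$j$ test then has error at most $\varepsilon_j$. In particular, $h_j$ is at most the revenue of the incumbent.

**Lemma 5.** *For $0\le j\le J$ we have $r^*-h_j\le14q\varepsilon_j$.*

*Proof.* We prove this by induction, together with the claim that at least one of the following holds after stage $j$:

1. $r^*-h_j\le\varepsilon_J$.
2. The good beam is alive, its set $S$ contains $x^\circ$, and $r\ge h_j-10q\varepsilon_j$ on $S$.

The bound and statement 2 hold at $j=0$. Once statement 1 holds, it persists and implies the bound. So suppose that the bound and statement 2 hold after stage $j-1$.

Then $\Delta\le48q\varepsilon_j$ on $S$. With $j'=\max\{0,j-j_0\}$, every stage-$j$ cube meeting $S$ lies in $U_{j'}$. There are at most $\omega v_{j'}2^{Dj}$ such cubes. Those of rank at most $i^\circ$ contain distinct points counted in (C.3). Their number is therefore at most
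$$\min\{\omega v_{j'}2^{Dj},\ 3n\omega v_{j'}/v_J\}\le3n\omega\,2^{(D+1)j_0}\varepsilon_j\Psi(J)\le B\varepsilon_j.$$
Hence step (a) keeps the cube containing $x^\circ$.

No test of the good beam aborts, because $r\ge h_{j-1}-20q\varepsilon_j$ on $S$. Noise contributes at most $2q\varepsilon_j$ to the interpolation error, and polynomial approximation contributes at most $(2q+1)\varepsilon_j$. So
$$|\hat r-r|\le5q\varepsilon_j\quad\text{on }S.$$
The nominee thus satisfies $r(\hat x)\ge r(x^\circ)-(10q+1)\varepsilon_j$, and
$$h_j\ge r(\hat x)-2\varepsilon_j\ge r^*-14q\varepsilon_j.$$

After step (e), $r\ge h_j-10q\varepsilon_j$ on $S$. If $x^\circ$ survives, statement 2 holds. If it is removed, then $r(x^\circ)<h_j$, and statement 1 holds. ∎

**Summing the regret.** Since $h_j$ is nondecreasing, Lemma 5 gives, at every stage $j$,
$$r^*-h_{j-1}\le28q\varepsilon_j+14q\varepsilon_J.$$
Consider a stage-$j$ test of a price $x$, in any beam, that lasts $s\le2n4^j$ periods. It did not abort after $s-1$ periods, so
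$$(s-1)(h_{j-1}-r(x))\le20q\varepsilon_j(s-1)+2\sqrt{2n(s-1)}\le2n(20q+2)2^j.$$
Adding at most $1$ for the last period, the regret of this test is at most $101\,nq\,2^j+14q\varepsilon_Js$.

There are at most $n$ stages, and stage $j$ has at most $2n^2qB\varepsilon_j$ tests. After the last stage, the incumbent has gap at most $14q\varepsilon_J$. Summing proves (C.2). ∎

### C.2 Proof of Theorem 4

The converse follows from Theorems 1 and 2(a), applied to $v_j=2^{-(D-z)j}$ with $z$ maximizing $\theta$.

For the upper bound, let $S_m=(m!)^2$. In epoch $m=1,2,\ldots$, draw independently $u_m$ uniform on $[S_m,(m+1)S_m]$ and $\vartheta_m$ uniform on $[1/2,1]$. Set $T_m=\lceil2^{u_m}\rceil$ and run $\mathrm{BSP}(T_m,T_m^{\vartheta_m})$. The earlier epochs have total length at most $m2^{1+S_m/m}=T_m^{o(1)}$.

Fix $f$ and a small $\eta>0$. Define $\theta$ and $\kappa$ by $\theta=\kappa/(1+\kappa)=\theta_*+\eta$. By Lemma 4(ii), some $J\in[S_m,AS_m]$ satisfies $\Psi(J)\le2^{\kappa J}$. For large $m$, the event
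$$(1+\kappa)J\le u_m\le(1+\kappa+\eta)J,\qquad\theta+\eta\le\vartheta_m\le\theta+2\eta$$
has probability at least $2\eta^2/m$.

On this event the budget is at least $T_m^\eta\Psi(J)$, and $T_m2^{-J}\le2T_m^{\theta+\eta}$. By Theorem 3 and Markov's inequality, the regret of the epoch is then at most $T_m^{\theta+3\eta}$ with conditional probability at least $1/2$.

So, given the past, each large epoch $m$ satisfies this regret bound with probability at least $\eta^2/m$. By the conditional Borel–Cantelli lemma, infinitely many epochs do so almost surely. The lower limit is therefore at most $\theta_*+4\eta$. Let $\eta\to0$ along a sequence. ∎

### C.3 Proof of Theorem 5

We describe policies for a known horizon. Running them on horizons $2,4,8,\ldots$ gives anytime policies with the same exponents. Write $\lambda=\log T$ and $\beta=\beta(f)$.

**A pilot estimate.** Post the center of each cube of $\mathcal Q_{\lceil\lambda^{3/4}\rceil}$ for $\lceil\lambda4^{\sqrt\lambda}\rceil$ periods. This takes $T^{o(1)}$ periods in total. Let $\hat f$ equal the average observed demand on each cube. By Hoeffding's inequality and the Hölder continuity of $f$, for large $T$,
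$$\|\hat f-f\|_\infty\le\xi:=2^{1-\sqrt\lambda}$$
with probability at least $1-1/T$. All limits below are uniform over outcomes satisfying this inequality. The other outcomes add at most $1$ to the regret, and we set $B=T$ whenever the formulas below give no valid budget.

**Estimating the smoothness.** Let $K=\lceil\lambda^{1/4}\rceil$. Define $\hat\beta$ by (5), with $\hat f$ in place of $f$ and the infimum restricted to $k\le K$. With $L_0=e^dL$,
$$\min\Big\{l+1,\frac1k\log\frac{L_0}{e_k}\Big\}=\frac1k\log\frac{L_0}{\max\{e_k,L_02^{-k(l+1)}\}}.$$
We have $|e_k(\hat f)-e_k(f)|\le\xi=o(2^{-K(l+1)})$. So replacing $f$ by $\hat f$ changes this expression by $o(1)$, uniformly in $k\le K$. Since $K\to\infty$, it follows that $\hat\beta\to\beta$ and $\hat D:=d/\hat\beta\to D$.

**Estimating the dimension.** Let $\hat\Delta$ be the gap function of $\hat f$. Let $\hat v$ be the total volume of the cubes of $\mathcal Q_{\lfloor K/\hat\beta\rfloor}$ that meet $\{\hat\Delta\le2^{-K}\}$. For large $T$,
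$$\{\Delta\le2^{-K-1}\}\subseteq\{\hat\Delta\le2^{-K}\}\subseteq\{\Delta\le2^{-K+1}\}.$$
Changing the partition level by $o(K)$ changes the covered volume by a factor $2^{o(K)}$. Hence
$$2^{-o(K)}v_{K+1}\le\hat v\le2^{o(K)}v_{K-1}.$$
If $z$ is exact, then $\hat z:=\hat D-\log(1/\hat v)/K\to z$.

**Choosing the budget.** For (a), let $\kappa=D+1$ and $\hat\kappa=\hat D+1$. For (b), let $\kappa=\kappa(z)$, and let $\hat\kappa$ be given by (1) at $(\hat z,\hat D)$. In both cases $\hat\kappa\to\kappa$. Also $\Psi(J)\le2^{\kappa J+o(J)}$, by (4) in case (a) and by Theorem 2(a) in case (b).

Run BSP with $B=T^{\hat\kappa/(1+\hat\kappa)}$ in the remaining periods. The hypothesis of Theorem 3 holds for some $J=(1/(1+\kappa)-o(1))\log T$. The regret is therefore at most $T^{\kappa/(1+\kappa)+o(1)}$, which proves both parts. ∎
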